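# A universal stepsize for natural gradient updates of the Cholesky factor in Gaussian variational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Gaussian variational approximation use a stepsize that shrinks with a smoothness constant of the model. This constant typically grows with the sample size, and is infinite for generalized linear mixed models and neural networks. We show that natural gradient updates of a sparse Cholesky factor need no such constant when they are interleaved with a random move that splits the Gaussian. For every hierarchical model whose log density terms have finite variance under Gaussians, a stepsize of order $1/(k\Lambda^2)$ suffices. Here $k$ is the largest number of free entries in a column of the factor, and $\Lambda$ is the logarithm of the variance of the log joint density. The posterior need not be log-concave, differentiable or continuous. With $J$ levels in the hierarchy and an initial gap $\Delta$ in the lower bound, an $\epsilon$-stationary point is reached in $O(Jk\Lambda^2\Delta/\epsilon^2)$ iterations. The dependence of the stepsize on $k$ is optimal.

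## 1. Introduction

Gaussian variational approximation fits a normal density to a posterior by maximizing the evidence lower bound (Opper and Archambeau, 2009). In hierarchical models, the precision matrix has a sparse Cholesky factor, which makes the approach feasible with many local variables (Tan and Nott, 2018). Tan (2021) found the natural gradient (Amari, 1998) of this factor in closed form and showed experimentally that it can speed up convergence considerably. The explanation offered is that the negative Hessian of the lower bound is near the Fisher information when the approximation is good. This leaves open what happens when the approximation is poor, and which stepsizes are then safe.

Existing answers depend on the regularity of the model. For Euclidean gradients, Domke et al. (2023), Kim et al. (2023) and, with structured families, Ko et al. (2024) require a log joint density with Lipschitz gradient. For natural gradients, Wu and Gardner (2024) treat conjugate models, Guilmeau et al. (2026) assume relative strong convexity, and Kumar et al. (2025) analyze Tan's covariance update for smooth, strongly log-concave posteriors. For the last class, Lai and Chen (2026) obtain affine invariant bounds that are polynomial in a condition number globally and polylogarithmic in it near the optimum in fixed dimension.

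Less is known without log-concavity. Khan et al. (2016) assume a smooth objective and a strongly convex divergence. Sun et al. (2025) consider diagonal covariances projected onto a compact set, with derivative bounds on the log likelihood. The convergence theorem of Tan (2021) assumes that the eigenvalues of the Fisher information are uniformly bounded, which fails for Gaussians with free covariance. Global Lipschitz bounds fail as soon as a model has a Poisson likelihood, an unknown random effects variance or a hidden layer.

We show that the sparsity of the model can take the place of its smoothness. A Gaussian is an average of translated Gaussians with half its covariance. Replacing it by a random one of these, which we call a *split*, preserves the expected log density on average and loses a fixed amount of entropy for each coordinate involved. We prove that large curvature of the lower bound forces the outcomes of a split to be widely spread. Hence, in each block of variables, either a natural gradient step of universal size is safe or a selective split makes substantial progress. Only a block and its ancestors have to be split, so the dividing line does not depend on the number of groups.

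This leads to an algorithm whose stepsize depends on the likelihood, prior and data through a single logarithm. We know of no earlier guarantee of this kind. We also prove one side of the comparison between Hessian and Fisher information at the optimum, however poor the approximation. For polynomial log densities, even the number of Monte Carlo draws can be chosen independently of the coefficients. The guarantees concern stationary points, which are global maximizers when the posterior is log-concave.

The split is one step of stochastic localization (Eldan, 2013), applied to the variational density. Transferring derivatives onto a Gaussian kernel is standard in derivative-free optimization (Nesterov and Spokoiny, 2017), where the bounds scale with a Lipschitz constant. Carmon et al. (2017) turn the failure of a regularity condition into progress in another setting, and Zhang et al. (2020) use clipping to handle unbounded curvature.

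Section 2 sets out the model and the updates. Section 3 relates curvature to splitting, and Section 4 gives the algorithm and main theorem. Section 5 considers particular models and Section 6 concludes. Proofs are in the supplement.

## 2. Natural gradient updates for sparse precision matrix

Let $\ell(\theta)=\log p(y,\theta)$, where $\theta\in\mathbb R^d$ and $p(y)<\infty$. Partition $\theta$ into blocks $\theta_1,\dots,\theta_n$ of lengths $d_1,\dots,d_n$, which form the nodes of a rooted forest. Let $A_i$ be the set of strict ancestors of $i$, and let $P_i=A_i\cup\{i\}$. The *level* of block $i$ is $|P_i|$. Our only further assumption is that

$$
\ell(\theta)=\sum_{i=1}^n \ell_i(\theta_{P_i}),\qquad \mathrm E_q\,\ell_i^2<\infty\ \text{ for every nondegenerate Gaussian } q. \tag{1}
$$

Let $J$ be the number of levels and $k=\max_i\sum_{j\in P_i}d_j$. A model without structure is a single block, with $J=1$ and $k=d$. If local variables are independent given global ones, then $J=2$ and $k$ is the global dimension plus the largest local dimension.

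Order the blocks so that descendants precede ancestors. Let $\mathcal T$ be the set of lower triangular matrices whose $(j,i)$ block is zero unless $j\in P_i$. This set is closed under products and inverses. The variational density is $q=\mathrm N(\mu,(TT^\top)^{-1})$, where $T\in\mathcal T$ has positive diagonal. The lower bound is $\mathcal L(q)=\mathrm E_q h$, where $h=\ell-\log q$, and it is smooth in $(\mu,T)$ under (1).

We regard all functions of $\theta$ as functions of $z=T^\top(\theta-\mu)$, which is standard normal under $q$. Since $T^{-1}\in\mathcal T$, the term $\ell_i$ depends only on $z_{P_i}$.

For $\delta=(a,X)\in\mathbb R^d\times\mathcal T$, let $q\oplus\delta$ be the Gaussian with parameters

$$
T'=T(I+X),\qquad \mu'=\mu+T'^{-\top}a. \tag{2}
$$

Under $q\oplus\delta$, the vector $(I+X)^\top z-a$ is standard normal. The score in direction $\delta$ is therefore $a^\top z-z^\top Xz+\operatorname{tr}X$, and its variance is the squared Fisher norm,

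$$
\|\delta\|^2=|a|^2+\tfrac12\|X+X^\top\|_F^2=|a|^2+\|X\|_F^2+\sum_l X_{ll}^2 .
$$

Here $|\cdot|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. Write $\delta=\sum_i\delta_i$, where $\delta_i$ retains the entries of $a$ and the columns of $X$ that belong to block $i$. These components are orthogonal in the Fisher inner product $\langle\cdot,\cdot\rangle$.

Let $\Phi(W)$ be the lower triangular part of $W$ with its diagonal halved. The differential of $\mathcal L$ is the covariance of $h$ with the score. It equals $\langle g,\delta\rangle$, where

$$
g=\big(\mathrm E_q[hz],\,-\Phi(W)\big),\qquad W=\mathrm E_q[h\,(zz^\top-I)], \tag{3}
$$

is the natural gradient. The update $q\leftarrow q\oplus\rho g$ is that of Corollary 1 and Theorem 4 of Tan (2021).

No term of $h$ involves two blocks unless one is an ancestor of the other. Thus $\Phi(W)\in\mathcal T$ automatically, and $g$ is also the natural gradient in the family of all Gaussians. We call $q$ *$\epsilon$-stationary* if $\|g\|\le\epsilon$, a notion that is invariant under affine transformations of $\theta$.

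Let $\Delta(q)=\mathcal L^*-\mathcal L(q)$, where $\mathcal L^*$ is the maximum over all Gaussians. This maximum is attained within the sparse family (supplement S1).

## 3. Curvature of the lower bound

Draw $\xi\sim\mathrm N(0,I_d)$. For a set $S$ of blocks, the *split* $q^S$ is the Gaussian under which the $z_i$ are independent, with

$$
z_i\sim\mathrm N(\xi_i/\sqrt2,\;I/2)\ \text{ for } i\in S,\qquad z_i\sim\mathrm N(0,I)\ \text{ otherwise.}
$$

It is an update of the form (2), with $a=I_S\xi$ and $X=(\sqrt2-1)I_S$, where $I_S$ projects onto the coordinates in $S$. Splitting therefore preserves sparsity. We call $S$ *ancestral* if it contains the ancestors of each of its members.

With $\zeta$ an independent standard normal vector, define

$$
f_i(z)=\mathrm E_q[\ell\mid z_{P_i}]-\mathrm E_q[\ell\mid z_{A_i}],\qquad
\varphi_i(\xi)=\mathrm E_\zeta f_i\Big(\frac{\xi+\zeta}{\sqrt2}\Big),\qquad
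m_i=\mathrm E|\varphi_i(\xi)| .
$$

Since $\mathrm E\varphi_i=0$, the positive part of $\varphi_i$ has mean $m_i/2$. Lemma 1 shows that $m_i$ measures what can be gained by splitting block $i$.

**Lemma 1.** *Under (1), the following hold.*

*(i) $\ell-\mathrm E_q\ell=\sum_i f_i$, and the $f_i$ are uncorrelated under $q$.*

*(ii) If $\delta$ is supported on one level, then $\mathcal L(q\oplus\delta)-\mathcal L(q)=\sum_i\{\mathcal L(q\oplus\delta_i)-\mathcal L(q)\}$. For $\delta_i=(a,X)$, the $i$th term equals $\mathrm E_{q\oplus\delta_i}f_i-\log\det(I+X)$.*

*(iii) If $S$ is ancestral, then $\mathcal L(q^S)-\mathcal L(q)=\sum_{i\in S}\gamma_i$, where $\gamma_i=\varphi_i(\xi)-d_i\log\sqrt2$.*

Let $M_i=\max(m_i,k)$. We call $\Lambda\ge4$ *admissible* at $q$ if $\mathrm E\varphi_i^2\le \mathrm e^{\Lambda}M_i^2$ for all $i$. By Jensen's inequality and Lemma 1(i), any

$$
\Lambda\ \ge\ \max\{4,\ \log \mathrm{Var}_q(\ell)\} \tag{4}
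$$

is admissible. Lemma 2 shows that the same quantity $m_i$ controls the curvature.

**Lemma 2.** *Let $\Lambda$ be admissible at $q$. Then $\|g_i\|\le6\Lambda M_i$. Moreover, whenever $\|\delta_i\|\le1/(12\Lambda)$,*

$$
\big|\mathcal L(q\oplus\delta_i)-\mathcal L(q)-\langle g_i,\delta_i\rangle\big|\le72\Lambda^2M_i\|\delta_i\|^2 .
$$

No split can gain more than $\Delta(q)$, and this gives our first theorem.

**Theorem 1.** *Under (1), $m_i\le2\Delta(q)+k\log2$ for every $q$ and $i$. At any global maximizer of $\mathcal L$, the Hessian and Fisher information $F$ of the sparse family satisfy*

$$
0\preceq-\nabla^2\mathcal L\preceq144\,Jk\Lambda^2F
$$

*for every admissible $\Lambda$.*

The KL divergence from the optimal Gaussian to the posterior can be of order $n$, but it does not appear in this bound. Treating $\theta$ as one block gives a guarantee for Tan's update with exact gradients and no modification.

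**Corollary 1.** *Let $\Delta=\Delta(q_0)$, and let $\Lambda$ satisfy (4) at all $q$ with $\Delta(q)\le\Delta$. With $\rho=1/\{150\Lambda^2(d+2\Delta)\}$, the iteration $q_{t+1}=q_t\oplus\rho g$ never decreases $\mathcal L$, and it reaches an $\epsilon$-stationary point within $300\Lambda^2(d+2\Delta)\Delta/\epsilon^2$ steps.*

In a hierarchical model, $d$ and $\Delta$ are usually both of order $n$. Section 4 replaces $d+2\Delta$ in the stepsize by $k$. The results of this section are proved in supplement S1.

### 3.1. An illustration using three small models

At a stationary point, the natural gradient iteration has Jacobian $I+\rho F^{-1}\nabla^2\mathcal L$. Suppose that, in some direction, the negative Hessian is $\chi$ times the Fisher information. The point is then unstable for every $\rho>2/\chi$. Each example below has a single block, and additive constants are omitted.

*The factor $k$ is necessary.* Let $\ell(\theta)=-(|\theta|^2-d)^2/8$. For $q=\mathrm N(\mu,\Sigma)$,

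$$
-\mathcal L=\tfrac18(|\mu|^2+\operatorname{tr}\Sigma-d)^2+\tfrac12\mu^\top\Sigma\mu+\big\{\tfrac14\operatorname{tr}\Sigma^2-\tfrac12\log\det\Sigma\big\}.
$$

All three terms are minimized at $\mathrm N(0,I)$, which is the unique maximizer of $\mathcal L$. Along $\Sigma=xI$, the second derivative of $-\mathcal L$ at $x=1$ is $d^2/4+d$, and the Fisher information is $d/2$. Hence $\chi=k/2+2$. The value $\Lambda=12$ is admissible by Theorem 3(i) below, so no stepsize above order $1/k$ can work for all models.

*The dependence on $\Lambda$ cannot be removed.* Let $\ell(\theta)=b\theta-\mathrm e^\theta$ with $0<b\le1/4$, as for a Poisson log-rate with a zero count and a gamma prior on the rate. For $q=\mathrm N(\mu,x)$,

$$
\mathcal L=b\mu-\mathrm e^{\mu+x/2}+\tfrac12\log x,
$$

which is maximized when $x=1/b$ and $\mathrm e^{\mu+x/2}=b$. At this point $\mathrm{Var}_q(\ell)\le2b+2b^2\mathrm e^{1/b}\le\mathrm e^{1/b}$, so $\Lambda=1/b$ is admissible. In the direction of $x$, $\chi=1+\Lambda/2$. Lai and Chen (2026) also note that a fixed stepsize need not be locally stable.

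*Without splits, the stepsize must shrink with $\Delta$.* Let $\ell(\theta)=-\theta^2/2-b(\theta^4-6\theta^2+3)$ with $b>0$. Then

$$
-\mathcal L=\tfrac12(\mu^2+x-\log x)+b\{\mu^4+6\mu^2(x-1)+3(x-1)^2\}.
$$

Exact natural gradient updates that start at $\mu=0$ stay on that line, where the only stationary point is $\mathrm N(0,1)$. It is a strict local maximizer with $\chi=1+12b$. Its gap $\Delta$ is at most $6b$, because $\theta^4-6\theta^2+3\ge-6$. Thus $\chi\ge1+2\Delta$, and $\chi$ is unbounded although $k=1$ and $\Lambda=12$.

## 4. Choice of stepsize

The algorithm in Table 1 alternates at random between a clipped natural gradient update of one level and a selective split. The quantities $g_i$, $\gamma_i$ and $m_i$ refer to the current density $q_t$.

**Table 1.** Natural gradient ascent with splitting.

> Initialize $q_0$. For $t=0,1,\dots$:
>
> 1. Choose $\Lambda_t$ admissible at $q_t$. Set $r_t=1/(60\Lambda_t)$ and $\rho_t=r_t^2/k$.
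> 2. Toss a fair coin, and perform either (a) or (b).
>
>    (a) Choose a level uniformly at random. For each block $i$ in it, compute an estimate $\hat g_i$ of $g_i$ and set $\delta_i=\min(\rho_t,\ r_t/\|\hat g_i\|)\,\hat g_i$. Update $q_{t+1}=q_t\oplus\sum_i\delta_i$.
>
>    (b) Draw $\xi\sim\mathrm N(0,I_d)$ and compute estimates $\hat\gamma_i$ of $\gamma_i$. Find an ancestral set $S$, possibly empty, that maximizes $\sum_{i\in S}(\hat\gamma_i-k/J)$. Update $q_{t+1}=q_t^S$.

Finding $S$ takes $O(n)$ operations. Working up from the leaves, let $w_i$ be the positive part of $\hat\gamma_i-k/J+\sum_j w_j$, where $j$ ranges over the children of $i$. Then include $i$ in $S$ if $w_j>0$ for all $j\in P_i$.

Call block $i$ *sharp* if $m_i>10k$, and let $m_\sharp$ be the sum of $m_i$ over sharp blocks. We measure progress by

$$
\mathcal G_t=\sum_{i\text{ not sharp}}\|g_i\|^2+\frac{m_\sharp}{4\rho_t}.
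$$

A sharp block contributes more than 1 to $\mathcal G_t$. So if $\mathcal G_t\le\epsilon^2\le1$, then $q_t$ is $\epsilon$-stationary and has no sharp blocks.

The estimates may be biased. We suppose only that, given the past, they are generated independently of the coin and the level. Let $\mathrm E_t$ denote expectation given the past and $\Lambda_t$, and put $R_t=r_t/\rho_t=60k\Lambda_t$. The estimation error is

$$
e_t=\mathrm E_t\sum_i\Big\{\min\big(\|\hat g_i-g_i\|^2,\,4R_t^2\big)+\frac{4J}{\rho_t}\Big(|\hat\gamma_i-\gamma_i|-\frac kJ\Big)_+\Big\}. \tag{5}
$$

Since $(x-\tau)_+\le x^2/(4\tau)$ for $\tau>0$,

$$
e_t\le \mathrm E_t\|\hat g-g\|^2+3600J^2\Lambda_t^2\sum_i\mathrm E_t(\hat\gamma_i-\gamma_i)^2. \tag{6}
$$

**Theorem 2.** *Under (1), from any initial density, the algorithm in Table 1 satisfies*

$$
\mathrm E_t\,\mathcal L(q_{t+1})\ \ge\ \mathcal L(q_t)+\frac{\rho_t}{4J}(\mathcal G_t-e_t). \tag{7}
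$$

*Let $\Delta=\Delta(q_0)$ and $0<\epsilon\le1$. In (i) and (ii), suppose that $e_t\le\frac12\max(\epsilon^2,\mathcal G_t)$ for all $t$.*

*(i) The first time $N_\epsilon$ at which $\mathcal G_t\le\epsilon^2$ satisfies*

$$
\mathrm E\sum_{t<N_\epsilon}\Lambda_t^{-2}\le28800\,Jk\Delta/\epsilon^2 .
$$

*If $\Lambda_t\le\Lambda$ whenever $\Delta(q_t)\le\Delta/\eta$, for some $\eta\in(0,1/2)$, then $N_\epsilon\le28800Jk\Lambda^2\Delta/(\eta\epsilon^2)$ with probability at least $1-2\eta$.*

*(ii) If $\Lambda_t=\Lambda$ for all $t$, then*

$$
\frac1N\sum_{t<N}\mathrm E\,\mathcal G_t\le\epsilon^2+28800\,Jk\Lambda^2\Delta/N .
$$

*(iii) Suppose that $\sum_te_t<\infty$ almost surely, and that $\Lambda_t$ is bounded by a continuous function of $q_t$. Then, almost surely, the iterates stay in a compact set, $\mathcal G_t\to0$, and every limit point is stationary. If the posterior is log-concave, then $\mathcal L(q_t)\to\mathcal L^*$.*

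These bounds have the form of the usual ones for gradient ascent on a smooth function, with $Jk\Lambda^2$ in place of the Lipschitz constant. The proof is in supplement S2.

### 4.1. Stochastic natural gradient updates

Suppose $\ell$ is regular enough for Stein's Lemma, and let $v=T^{-1}\nabla_\theta h(\theta)$ for a draw $\theta\sim q$. The first and second order estimates of Tan (2021) are, in our notation,

$$
\hat g=\big(v,\,-\Phi(zv^\top)\big)\qquad\text{and}\qquad \hat g=\big(v,\,-\Phi(T^{-1}\nabla_\theta^2h(\theta)\,T^{-\top})\big), \tag{8}
$$

with entries outside the pattern of $\mathcal T$ set to zero. For other models, (3) can be estimated directly by a sample average, which has finite variance under (1).

To estimate $\gamma_i$, draw $\zeta\sim\mathrm N(0,I_d)$. Let $z^S$ have blocks $(\xi_j+\zeta_j)/\sqrt2$ for $j\in S$ and $\zeta_j$ otherwise. Take $\hat\gamma_i$ to be the average of

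$$
\ell(z^{P_i})-\ell(z^{A_i})-d_i\log\sqrt2
$$

over $B$ draws of $\zeta$. Computing all $n$ differences requires at most $J+1$ evaluations of each term $\ell_j$ per draw. Supplement S3 shows that

$$
\sum_i\mathrm E(\hat\gamma_i-\gamma_i)^2\le4J\,\mathrm{Var}_q(\ell)/B. \tag{9}
$$

By (6), $O(\epsilon^{-2})$ draws per iteration give the accuracy needed in Theorem 2. In general the implied constant depends on the variance of the estimates. Section 5.3 removes this dependence for a class of models.

### 4.2. Clipping and normalization

Table 1 shortens only long steps, and (7) charges for the estimation error. Such a charge is needed. Theorem 3 of Tan (2021), in the arXiv version, asserts an $O(N^{-1/2})$ rate for the mean squared gradient when every bounded unbiased estimate is normalized to unit length. That statement does not hold without a further condition on the noise.

To see this, take $q=\mathrm N(\lambda,1)$ and $\ell(\theta)=-|\theta|$. Then $F=1$, $|\mathcal L'|<1$ and $\mathcal L'$ is Lipschitz. Add to $\mathcal L'$ independent noise equal to $2$ with probability $2/3$ and $-4$ with probability $1/3$. The estimate is bounded and unbiased, but its sign is that of the noise. With no momentum and stepsize $N^{-1/2}$, the iterates form a random walk with drift $N^{-1/2}/3$ per step. The average of $\mathrm E(\mathcal L')^2$ over $N$ iterates therefore tends to 1. Hazan et al. (2015) had already shown that normalized gradients can fail with small minibatches.

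## 5. Applications

### 5.1. Generalized linear mixed models and neural networks

Suppose that $|\ell(\theta)|\le K(1+|\theta|)^s\max_{j\le Q}\exp(u_j^\top\theta)$, where $K,s\ge1$ and $u_1=0$. By the Cauchy–Schwarz inequality, (4) holds with

$$
\Lambda=4+2\log K+\tfrac12\log Q+\tfrac12\log \mathrm E_q(1+|\theta|)^{4s}+\max_j\big(2u_j^\top\mu+4u_j^\top\Sigma u_j\big). \tag{10}
$$

The fourth term is $O\{s\log(2s+|\mu|^2+\operatorname{tr}\Sigma)\}$, so an admissible value can be read off from the current variational parameters.

The Bernoulli and Poisson mixed models in Tan (2021) have this form with $s=4$ and $J=2$. The nonzero $u_j^\top\theta$ are twice the log-diagonal entries of the Cholesky factor of the random effects precision, together with the linear predictors in the Poisson case. Suppose their variational means and variances are $O(\log n)$, and the data and remaining parameters are polynomially bounded in $n$. The stepsize is then of order $1/(k\log^2n)$. At an iterate that violates these bounds, (10) reduces the stepsize and Theorem 2 remains valid.

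A ReLU classification network with prior $\mathrm N(0,\sigma_0^2I)$ has the same form, with $Q=1$ and $s$ equal to the larger of its depth and 2. Its likelihood is at most 1, so the KL divergence from $q$ to the prior is at most $|\mathcal L(q)|$. Using $x-1-\log x\ge x/2-\log2$, we obtain

$$
|\mu|^2+\operatorname{tr}\Sigma\le4\sigma_0^2\{|\mathcal L(q)|+d\}.
$$

Theorem 2(i) then gives $O\{d\Lambda^2\Delta/(\eta\epsilon^2)\}$ iterations with a dense factor. For fixed depth, $\Lambda$ is logarithmic in $K$, $d$, $\sigma_0$ and $|\mathcal L(q_0)|/\eta$, with no assumption on the iterates.

### 5.2. Models of bounded treewidth

Suppose $\ell$ is a sum of terms, and join two coordinates if they appear in a common term. If this graph has treewidth $w$, removing at most $w+1$ vertices leaves components with at most half the vertices each (Bodlaender et al., 1995). Take the removed vertices as a block and continue within each component. The coordinates of any term form a clique, so they lie on one path to the root.

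We obtain the structure in (1) with $J\le1+\log_2d$ and $k\le(w+1)J$. The iteration bound becomes

$$
O\{(w+1)\Lambda^2(1+\log d)^2\Delta/\epsilon^2\}.
$$

This covers nonlinear and non-Gaussian state space models with unknown static parameters.

### 5.3. Polynomial log densities

Gaussian likelihoods with known noise variance and Gaussian priors give polynomial log densities in factor models, tensor decompositions and phase retrieval. In these models, splitting also controls the Monte Carlo variance.

**Theorem 3.** *Suppose that $\ell$ in (1) is a polynomial of degree at most $s$, where $s\ge2$.*

*(i) $\Lambda=3s$ is admissible at every $q$.*

*(ii) Let $\kappa=k$ for the first order estimate in (8), and $\kappa=1$ for the second order estimate. There is a constant $c_s$, depending only on $s$, with the following property. Let $0<\epsilon\le1$, and run the algorithm with $\Lambda_t=3s$ and*

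$$
B\ge c_s(\kappa+J^3)nk^2/\epsilon^2
$$

*draws per iteration, for $N\ge c_sJk\Delta/\epsilon^2$ iterations. Then a uniformly chosen iterate among $q_0,\dots,q_{N-1}$ satisfies $\mathrm E\min(\|g\|^2,1)\le2\epsilon^2$.*

The coefficients of $\ell$, and hence the data, enter only through $\Delta$. For a dense factor and fixed $s$, the total number of draws is $O(d^4\Delta/\epsilon^4)$ with first derivatives and $O(d^3\Delta/\epsilon^4)$ with second derivatives. These upper bounds are consistent with the advantage of second order estimates that Tan (2021) observed for dense covariances. The proof is in supplement S3.

## 6. Conclusion

Wherever a block of the Gaussian lower bound has curvature much larger than $k\Lambda^2$ in the Fisher metric, a selective split improves the bound by a proportionate amount. Natural gradient updates of a sparse Cholesky factor can therefore be run with a stepsize set by the graph of the model and one logarithm. The resulting algorithm converges without smoothness or log-concavity. The order $1/k$ of the stepsize is optimal, and it cannot be attained by natural gradient updates alone.

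Several questions remain. Our examples require one power of $\Lambda$ while our bounds use two, and we do not know whether the factor $J$ is needed. We have not shown that the iteration count is optimal among all algorithms. The numerical constants are not optimized, and we have not tested splitting on data.

## References

Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation* 10, 251–276.

Bodlaender, H. L., Gilbert, J. R., Hafsteinsson, H. and Kloks, T. (1995). Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms* 18, 238–255.

Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.

Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research* 14, 2239–2286.

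Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 532–569.

Guilmeau, T., Hendrikx, H. and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*. arXiv:2604.00683.

Hazan, E., Levy, K. Y. and Shalev-Shwartz, S. (2015). Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Khan, M. E., Babanezhad, R., Lin, W., Schmidt, M. and Sugiyama, M. (2016). Faster stochastic variational inference using proximal-gradient methods with general divergence functions. *UAI*.

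Kim, K., Oh, J., Wu, K., Ma, Y.-A. and Gardner, J. R. (2023). On the convergence of black-box variational inference. *NeurIPS*.

Ko, J., Kim, K., Kim, W. C. and Gardner, J. R. (2024). Provably scalable black-box variational inference with structured variational families. *ICML*.

Kumar, N., Möllenhoff, T., Khan, M. E. and Lucchi, A. (2025). Optimization guarantees for square-root natural-gradient variational inference. *Transactions on Machine Learning Research*. arXiv:2507.07853.

Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics* 17, 527–566.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation* 21, 786–792.

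Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Sun, F., Fatkhullin, I. and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. *NeurIPS*. arXiv:2510.19163.

Tan, L. S. L. (2021). Analytic natural gradient updates for Cholesky factor in Gaussian variational approximation. arXiv:2109.00375.

Tan, L. S. L. and Nott, D. J. (2018). Gaussian variational approximation with sparse precision matrices. *Statistics and Computing* 28, 259–275.

Wu, K. and Gardner, J. R. (2024). Understanding stochastic natural gradient variational inference. *ICML*.

Zhang, J., He, T., Sra, S. and Jadbabaie, A. (2020). Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*.

---

# Supplementary material

For a function of standard normal variables, $\|\cdot\|_p$ denotes the $L^p$ norm. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): if $U$ is a polynomial of degree at most $s$ and $p\ge2$, then

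$$
\|U\|_p\le(p-1)^{s/2}\|U\|_2. \tag{S1}
$$

## S1. Curvature of the lower bound

First we justify the statements about $\mathcal L^*$. The probability measures whose KL divergence to the posterior is at most a given constant form a weakly compact set (Dupuis and Ellis, 1997, Lemma 1.4.3). A weak limit of Gaussians is Gaussian, and the means and covariances converge. A limit in this set is absolutely continuous, hence nondegenerate. Therefore each set $\{q:\mathcal L(q)\ge c\}$ is compact in the parameter space, and a maximizer exists.

At a maximizer, $\Sigma^{-1}=-\nabla_\mu^2\mathrm E_q\ell$. By (1), this matrix vanishes between two distinct blocks unless one is an ancestor of the other. Eliminating descendants first creates no further nonzero blocks, so its Cholesky factor lies in $\mathcal T$.

### S1.1. Proof of Lemma 1

A term $\ell_j$ with $i\notin P_j$ does not involve $z_i$, and it cancels in $f_i$. Writing $D_i=\sum_{j:\,i\in P_j}\ell_j$, we have

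$$
f_i=\mathrm E_q[D_i\mid z_{P_i}]-\mathrm E_q[D_i\mid z_{A_i}]. \tag{S2}
$$

For (i), sum (S2) over $i$. The contributions of $\ell_j$ telescope along $P_j$ to $\ell_j-\mathrm E_q\ell_j$. For distinct $i$ and $j$, we may assume that $i\notin P_j$. Then $f_j$ does not involve $z_i$, while $f_i$ integrates to zero over $z_i$. Hence $\mathrm E_qf_if_j=0$.

For (ii), let $z'=(I+X)^\top z-a$, which is standard normal under $q\oplus\delta$. Outside the chosen level, $z_j=z'_j$. For $i$ in the level, $z_i$ is a function of $z'_{P_i}$ that is determined by $\delta_i$.

Each path meets the level at most once. Thus $\ell$ is the sum of the $D_i$ over the level, plus terms whose distribution is unchanged. Under $q\oplus\delta$, the blocks of $z$ strictly below $i$ are standard normal and independent of $z_{P_i}$, and $z_{A_i}$ is standard normal. By (S2), the mean of $D_i$ changes by $\mathrm E_{q\oplus\delta_i}f_i$. The entropy changes by $-\log\det(I+X)$, which is also additive over blocks.

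For (iii), split the members of $S$ one at a time, ancestors first. When block $i$ is reached, all of $A_i$ has been split and no descendant of $i$ has. Among the terms of $\ell$, only $D_i$ is affected, and by (S2) its mean changes by $\varphi_i(\xi)$. The entropy falls by $d_i\log\sqrt2$. ∎

### S1.2. Proof of Lemma 2

Restrict all vectors and matrices to the coordinates in $P_i$. Write $\delta_i=(a,X)$ and $r=\|\delta_i\|$, so that $\Lambda r\le1/12$ and $r\le1/48$. We have $|a|\le r$, $\|X\|_F\le r$ and $\|X+X^\top\|_F\le\sqrt2r$.

Put $Y=X+X^\top+XX^\top$. Then $\|Y\|_F\le1.5r\le1/32$, and $(I-Y)^{-1}$ has operator norm at most $1.04$.

*Change of measure.* Under $q\oplus\delta_i$, the vector $z$ is normal with mean $(I+X)^{-\top}a$ and covariance $(I+Y)^{-1}$. This is the law of $(\xi'+\zeta)/\sqrt2$, where $\zeta$ is standard normal and, independently,

$$
\xi'\sim\mathrm N\big(\sqrt2(I+X)^{-\top}a,\ (I-Y)(I+Y)^{-1}\big).
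$$

Hence $\mathrm E_{q\oplus\delta_i}f_i=\mathrm E\varphi_i(\xi')$. For a vector $u$ and a symmetric matrix $V$, define

$$
U[u,V]=\sqrt2u^\top\xi-\xi^\top V\xi+\operatorname{tr}V,\qquad\text{so that}\qquad\|U[u,V]\|_2^2=2|u|^2+2\|V\|_F^2 .
$$

The density of $\xi'$ with respect to the standard normal is $\mathrm e^U/Z$, where

$$
U=U\big[(I-Y)^{-1}(I+X)a,\ Y(I-Y)^{-1}\big],\qquad Z=\mathrm E\,\mathrm e^U .
$$

Since $\mathrm E\varphi_i(\xi)=0$, we obtain

$$
\mathrm E_{q\oplus\delta_i}f_i=\mathrm E\big[\varphi_i\,(\mathrm e^U-1)/Z\big]. \tag{S3}
$$

*Linearization.* Let $U_1=U[a,X+X^\top]$, which is linear in $\delta_i$ and satisfies $\|U_1\|_2\le2r$. Then

$$
U-U_1=U\big[(I-Y)^{-1}(X+Y)a,\ XX^\top+Y^2(I-Y)^{-1}\big].
$$

The two arguments have norms at most $2.6r^2$ and $3.34r^2$. Hence $\|U-U_1\|_2\le6r^2$ and $\|U\|_2\le2.2r$.

Put $x=2.2\Lambda r$, so that $\mathrm ex\le1/2$. By (S1), $\|U^j\|_\Lambda=\|U\|_{j\Lambda}^j\le(jx)^j$. As $j^j/j!\le2\mathrm e^{j-2}$ for $j\ge2$,

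$$
\|\mathrm e^U-1-U\|_\Lambda\le\sum_{j\ge2}\frac{(jx)^j}{j!}\le\frac{2x^2}{1-\mathrm ex}\le20\Lambda^2r^2 .
$$

Since $\mathrm EU=0$, this also gives $1\le Z\le1+20\Lambda^2r^2$. Using (S1) again,

$$
\begin{aligned}
\Big\|\frac{\mathrm e^U-1}{Z}-U_1\Big\|_\Lambda
&\le\|\mathrm e^U-1-U\|_\Lambda+\|U-U_1\|_\Lambda+(Z-1)\|U_1\|_\Lambda\\
&\le20\Lambda^2r^2+6\Lambda r^2+40\Lambda^3r^3\le25\Lambda^2r^2 .
\end{aligned}
$$

*Interpolation.* Let $\Lambda'=\Lambda/(\Lambda-1)$. By Hölder's inequality and admissibility,

$$
\|\varphi_i\|_{\Lambda'}\le\|\varphi_i\|_1^{1-2/\Lambda}\|\varphi_i\|_2^{2/\Lambda}\le\mathrm eM_i .
$$

Also $|\log\det(I+X)-\operatorname{tr}X|\le\sum_lX_{ll}^2\le r^2$. Combining these bounds with (S3) and Lemma 1(ii),

$$
\big|\mathcal L(q\oplus\delta_i)-\mathcal L(q)-\{\mathrm E(\varphi_iU_1)-\operatorname{tr}X\}\big|\le(25\mathrm e\Lambda^2M_i+1)r^2\le72\Lambda^2M_ir^2 .
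$$

The expression in braces is linear in $\delta_i$, so it is the differential $\langle g_i,\delta_i\rangle$. Its absolute value is at most $2\mathrm e\Lambda M_ir+\sqrt k\,r\le6\Lambda M_ir$, which gives the bound on $\|g_i\|$. ∎

### S1.3. Proof of Theorem 1

Let $S=P_i$ if $\varphi_i(\xi)>0$, and $S=A_i$ otherwise. Each $\varphi_j$ has mean zero, so Lemma 1(iii) gives

$$
\Delta(q)\ge\mathrm E\mathcal L(q^S)-\mathcal L(q)\ge m_i/2-k\log\sqrt2 .
$$

This proves the first claim, and shows that $M_i=k$ at a global maximizer.

At such a point, let $\mathcal H(\delta)$ be the quadratic form of the negative Hessian, which is nonnegative. Let $\delta^{(j)}$ be the part of $\delta$ on level $j$. Lemmas 1(ii) and 2 give $\mathcal H(\delta^{(j)})\le144k\Lambda^2\|\delta^{(j)}\|^2$. By the Cauchy–Schwarz inequality for $\mathcal H$,

$$
\mathcal H(\delta)\le J\sum_{j=1}^J\mathcal H(\delta^{(j)})\le144Jk\Lambda^2\|\delta\|^2 .
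$$

At a stationary point, this comparison does not depend on the parametrization. ∎

### S1.4. Proof of Corollary 1

Treat $\theta$ as a single block, which does not change $g$. If $\Delta(q_t)\le\Delta$, then $M_1\le d+2\Delta$ by Theorem 1. Lemma 2 gives $\rho\|g\|\le1/(25\Lambda)$ and

$$
\mathcal L(q_{t+1})-\mathcal L(q_t)\ge(1-72/150)\rho\|g\|^2\ge\rho\|g\|^2/2 .
$$

By induction this holds for all $t$. Each step with $\|g\|>\epsilon$ gains more than $\rho\epsilon^2/2$, and the total gain is at most $\Delta$. ∎

## S2. Convergence of natural gradient ascent with splitting

In S2.1 and S2.2 we condition on the past and omit the subscript $t$.

### S2.1. Gain from a natural gradient step

By Lemma 1(ii), the change in $\mathcal L$ is a sum over the blocks of the chosen level. Lemma 2 applies to each, because $\|\delta_i\|\le r=1/(60\Lambda)$.

If block $i$ is sharp, then $M_i=m_i$, and its contribution is at least

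$$
-6\Lambda m_ir-72\Lambda^2m_ir^2=-0.12\,m_i .
$$

If it is not sharp, then $M_i\le10k$. Hence $\rho\|g_i\|\le r$ and $72\Lambda^2M_i\le1/(2\rho)$. The step $\delta_i$ is the projection of $\rho\hat g_i$ onto the ball of radius $r$, and this ball contains $\rho g_i$. Therefore

$$
\|\delta_i-\rho g_i\|\le\rho\min(\|\hat g_i-g_i\|,\,2R).
$$

The contribution of the block is at least

$$
\langle g_i,\delta_i\rangle-\frac{\|\delta_i\|^2}{2\rho}=\frac\rho2\|g_i\|^2-\frac{\|\delta_i-\rho g_i\|^2}{2\rho}.
$$

Each block is selected with probability $1/J$, so the expected gain in step (a) is at least

$$
\frac{\rho}{2J}\Big\{\sum_{i\text{ not sharp}}\|g_i\|^2-\mathrm E\sum_i\min(\|\hat g_i-g_i\|^2,4R^2)\Big\}-\frac{0.12\,m_\sharp}{J}. \tag{S4}
$$

### S2.2. Gain from a split

Let $\tau=k/J$ and $\mathcal E=\sum_i(|\hat\gamma_i-\gamma_i|-\tau)_+$. If $S$ is the set chosen by the algorithm and $S'$ is any ancestral set, then

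$$
\sum_{i\in S}\gamma_i\ \ge\ \sum_{i\in S}(\hat\gamma_i-\tau)-\mathcal E\ \ge\ \sum_{i\in S'}(\hat\gamma_i-\tau)-\mathcal E\ \ge\ \sum_{i\in S'}(\gamma_i-2\tau)-2\mathcal E .
$$

Choose a level whose set $I$ of sharp blocks satisfies $\sum_{i\in I}m_i\ge m_\sharp/J$. Take

$$
S'=\bigcup_{i\in I}A_i\ \cup\ \{i\in I:\varphi_i(\xi)>0\}.
$$

The union of ancestors does not depend on $\xi$, so their terms $\varphi_j$ contribute zero in expectation. Each path $P_i$ has at most $k$ coordinates and at most $J$ blocks. Since $m_i>10k$ for $i\in I$,

$$
\mathrm E\sum_{j\in S'}(\gamma_j-2\tau)\ge\sum_{i\in I}\Big(\frac{m_i}2-k\log\sqrt2-2k\Big)\ge\frac14\sum_{i\in I}m_i .
$$

By Lemma 1(iii), the expected gain in step (b) is at least

$$
\frac{m_\sharp}{4J}-2\,\mathrm E\,\mathcal E. \tag{S5}
$$

### S2.3. Proof of Theorem 2

Average (S4) and (S5). The coefficient of $m_\sharp$ is $0.065/J\ge1/(16J)$, and the error terms add up to $\rho_te_t/(4J)$. This proves (7).

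For (i), if $t<N_\epsilon$ then $\mathcal G_t-e_t\ge\epsilon^2/2$, so

$$
\mathrm E_t\Delta(q_{t+1})\le\Delta(q_t)-\frac{\rho_t\epsilon^2}{8J}.
$$

Thus $\Delta(q_{\min(t,N_\epsilon)})$ is a nonnegative supermartingale. Summing and using monotone convergence gives $\mathrm E\sum_{t<N_\epsilon}\rho_t\le8J\Delta/\epsilon^2$. The first claim follows from $\rho_t=1/(3600k\Lambda_t^2)$.

By the maximal inequality, the supermartingale ever exceeds $\Delta/\eta$ with probability at most $\eta$. By Markov's inequality, $\sum_{t<N_\epsilon}\Lambda_t^{-2}$ exceeds $28800Jk\Delta/(\eta\epsilon^2)$ with probability at most $\eta$. Outside these two events, the stated bound on $N_\epsilon$ holds.

For (ii), substituting $e_t\le(\epsilon^2+\mathcal G_t)/2$ in (7) gives

$$
\mathrm E_t\Delta(q_{t+1})+\frac{\rho\,\mathcal G_t}{8J}\le\Delta(q_t)+\frac{\rho\epsilon^2}{8J}.
$$

Take expectations and sum over $t<N$.

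For (iii), we use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathrm E_tV_{t+1}\le V_t-\alpha_t+\beta_t$ and $\sum_t\beta_t<\infty$ almost surely, then $V_t$ converges and $\sum_t\alpha_t<\infty$ almost surely. Applied to (7), it shows that $\Delta(q_t)$ converges and $\sum_t\rho_t\mathcal G_t<\infty$.

By the compactness established in S1, the iterates stay in a compact set, on which $\rho_t$ is bounded away from zero. Hence $\mathcal G_t\to0$, and so $\|g\|\to0$. Every limit point is stationary among all Gaussians, by continuity. For a log-concave posterior, $\mathcal L$ is concave in the mean and the Cholesky factor of the covariance (Challis and Barber, 2013). These limit points are then global maximizers. ∎

## S3. Monte Carlo estimates

### S3.1. Proof of (9)

Given $\xi$, the vector $z^S$ has the distribution of $z$ under $q^S$. By Lemma 1(iii), $\hat\gamma_i$ is therefore conditionally unbiased.

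Unconditionally, $z^{P_i}$ and $z^{A_i}$ are both standard normal, and they differ only in block $i$. By Lemma 1(i),

$$
\ell(z^{P_i})-\ell(z^{A_i})=\sum_{j:\,i\in P_j}\{f_j(z^{P_i})-f_j(z^{A_i})\},
$$

and this has second moment at most $4\sum_{j:\,i\in P_j}\|f_j\|_2^2$. Averaging $B$ draws divides the conditional variance by $B$. In the sum over $i$, each $j$ appears at most $J$ times, and $\sum_j\|f_j\|_2^2=\mathrm{Var}_q(\ell)$. ∎

### S3.2. Proof of Theorem 3

Both $f_i$ and $\varphi_i$ are polynomials of degree at most $s$. Hölder's inequality gives $\|\varphi_i\|_2\le\|\varphi_i\|_1^{1/3}\|\varphi_i\|_4^{2/3}$, and (S1) then yields $\|\varphi_i\|_2\le3^sm_i$. Since $9^s\le\mathrm e^{3s}$, part (i) follows.

For (ii), let $c$ denote constants that depend only on $s$ and may change from line to line.

*Variance of $\ell$.* The map from $f_i$ to $\varphi_i$ multiplies the Hermite component of degree $j$ by $2^{-j/2}$. Thus $\|f_i\|_2^2\le2^s\|\varphi_i\|_2^2\le18^sm_i^2$. By Lemma 1(i),

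$$
V:=d+\mathrm{Var}_q(\ell)\le c\,(nk^2+m_\sharp^2).
$$

*Variance of $\hat g$.* Up to a constant, $h=\ell+|z|^2/2$. So $h$ has degree at most $s$, and $\mathrm{Var}_q(h)\le2V$. Its Hermite expansion gives

$$
\mathrm E|\nabla_zh|^2\le2sV,\qquad \mathrm E\|\nabla_z^2h\|_F^2\le2s^2V .
$$

In (8), $v=\nabla_zh$ and $T^{-1}\nabla_\theta^2h\,T^{-\top}=\nabla_z^2h$. A single draw of the second order estimate therefore has $\mathrm E\|\hat g\|^2\le cV$.

For the first order estimate, each column has at most $k$ entries. By the Cauchy–Schwarz inequality and (S1), $\mathrm E(z_{l'}^2v_l^2)\le3^s\mathrm Ev_l^2$. Hence $\mathrm E\|\hat g\|^2\le ckV$. With $B$ draws, $\mathrm E\|\hat g-g\|^2\le c\kappa V/B$ in both cases.

*Estimation error.* Put $x=(\kappa+J^3)V/B$. The choice of $B$ gives

$$
x\le\frac{c\,\epsilon^2}{c_s}\Big(1+\frac{m_\sharp^2}{nk^2}\Big).
$$

Equations (6) and (9) show that $e_t\le cx$. For a second bound, use $\min(u^2,4R_t^2)\le2R_tu$ for $u\ge0$ and $4J/\rho_t=240J\Lambda R_t$ in (5). The Cauchy–Schwarz inequality over the $n$ blocks then gives $e_t\le cR_t\sqrt{nx}$.

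If $m_\sharp^2\le nk^2$, the first bound gives $e_t\le c\epsilon^2/c_s$. Otherwise, the second gives $e_t\le cR_tm_\sharp/\sqrt{c_s}$, while

$$
\mathcal G_t\ge\frac{m_\sharp}{4\rho_t}=15\Lambda R_tm_\sharp .
$$

For $c_s$ large enough, $e_t\le\frac12\max(\epsilon^2,\mathcal G_t)$ in both cases. The result follows from Theorem 2(ii), since $\min(\|g\|^2,1)\le\mathcal G_t$. ∎
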